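# Finite Identification of Active Manifolds without Nondegeneracy in Smoothed Bi-Level Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether a smoothing method can recover the exact structure (support, rank or active face) of the solution of a convex bi-level problem. The inner objective is the sum of a smooth function $f$, a smoothable function $h$ and a function $g$ with a computable proximal mapping. Leaving $g$ unsmoothed does not preserve this structure, and the classical identification theory needs a nondegeneracy condition that often fails in bi-level problems. We show that this condition can be removed. We construct a deterministic procedure which calls only the proximal mapping of $g$. For every convex $g$ that is partly smooth at a point, it sends sufficiently accurate approximations of that point exactly onto the unknown active manifold. Combined with S-FISTA, it identifies the manifold of a partly smooth $g$ in finite time in two cases. In the first, the inner solution is unique, and no growth condition is needed. In the second, the outer function is smooth and strongly convex, and the inner function has a Hölderian error bound of unknown order. In the second case the identified points also attain the inner rate $\mathcal O(1/N)$ if $g$ is polyhedral or the solution is nondegenerate. Finally, no method that accesses $h$ only through its smoothings can identify the structure on the union of the two cases.

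## Keywords

Bi-Level Optimization, Partial Smoothing, Partial Smoothness, Finite Identification, Degeneracy, Proximal Mapping

## 1. Introduction

In this paper, we study the simple bi-level problem

$$\min_{x\in X^*}\omega(x), \tag{OP}$$

where $X^*$ is the solution set of the convex inner problem

$$\min_{x\in\mathbb R^d}\{H(x):=f(x)+h(x)+g(x)\}. \tag{P}$$

Here $f$ is smooth, while $h$ and $g$ need not be. We write $H^*$ for the optimal value of (P) and $x^*$ for the solution of (OP).

For $h=0$, Sabach and Shtern [1] solved (OP) by the sequential averaging method BiG-SAM. For (P) alone, Beck and Teboulle [2] replaced $h$ by a smooth approximation $h_\mu$ and applied FISTA [3]. This is S-FISTA, whose error after $N$ steps is $\mathcal O(1/N)$. Xiaoyin and Yang [4] brought the same partial smoothing into BiG-SAM. Both [2] and [4] explain why $g$ is left unsmoothed: it encodes a property of the solution, such as sparsity or low rank, which smoothing would remove. This raises the question of whether such a method can actually return points with the structure of $x^*$.

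The standard description of this structure is a manifold $\mathcal M$ relative to which $g$ is partly smooth [5] [6]. A method *identifies* $\mathcal M$ if its outputs converge to $x^*$ and eventually lie in $\mathcal M$. For $h=0$, proximal gradient methods identify $\mathcal M$ under the nondegeneracy condition $-\nabla f(x^*)\in\operatorname{ri}\partial g(x^*)$, see [7] [8]. This condition is essentially necessary if one wants every approximately stationary sequence to identify $\mathcal M$ [9]. Without it, the available results for these methods locate the iterates only in a larger set [10] [11].

Degenerate problems can be treated by thresholding when the structure is given explicitly and the distance to the solution can be estimated. This was done for inequality constraints in [12] [13], and recently for sparse problems in [14]. The work closest to ours is that of Bareilles, Iutzeler and Malick [15], who detect the manifold by one proximal step of suitable length. They assume a "normal ascent" property of $g$, which fails, for example, for the indicator function of the positive semidefinite cone at a singular matrix.

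For (OP)-(P) there are two obstacles. Partial smoothing can destroy the structure of $g$ even at a nondegenerate solution. Moreover, $x^*$ is necessarily degenerate whenever $X^*$ leaves $\mathcal M$ near $x^*$. We overcome both obstacles, and obtain the following results.

1. For any convex $g$ that is partly smooth at $\bar x$, a procedure using only $\operatorname{prox}_{tg}$ moves a point $x$ exactly onto $\mathcal M$, provided that $t$ and $\|x-\bar x\|/t$ are small enough. It needs no description of $\mathcal M$, no nondegeneracy and no normal ascent (Theorem 3.1).
2. If $\omega$ is smooth and strongly convex and $H$ has a Hölderian error bound of unknown order, the manifold of the bi-level solution is identified in finite time. The inner rate $\mathcal O(1/N)$ is retained if $g$ is polyhedral or $x^*$ is nondegenerate (Theorem 4.1).
3. If (P) has a unique solution, partial smoothness alone suffices for identification. Neither nondegeneracy nor an error bound is needed (Theorem 4.2).
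4. No method that sees $h$ only through its smoothings works on the union of the last two classes, even for $d=1$ and $g=|\cdot|$ (Theorem 4.3).

The idea is that a short proximal step acts as an approximate projection onto $\partial g(\bar x)$. From such projections we compute a point near the relative interior of this set, and use it in place of the degenerate subgradient supplied by the problem.

Several ingredients are classical. Lemma 2.2 is a form of the convergence of the Yosida approximation [16], and Lemma 2.3 collects known local properties of partly smooth functions [7] [17] [18]. Our search for a relative interior point adapts the computation of an affine hull from an optimization oracle [19]. The final refinement is a Bregman iteration [20]. The analysis of Tikhonov regularization under an error bound follows familiar lines [21] [22]. We include the proofs of all these lemmas.

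The rest of the paper is arranged as follows. Section 2 gives the assumptions, two motivating examples and the basic lemmas. Section 3 presents and analyzes the identification procedure. Section 4 applies it to (OP)-(P) and proves the impossibility result.

## 2. Motivation and Construction

In this section, we state the assumptions and explain why partial smoothing is not enough. Balls $B(x,\rho)$ are closed and Euclidean, and $\operatorname{proj}_C$ is the projection onto $C$.

**Assumption I.**

i) $f:\mathbb R^d\to\mathbb R$ is convex with $L_f$-Lipschitz gradient.

ii) $h:\mathbb R^d\to\mathbb R$ is convex. For every $\mu>0$ we have access to a convex function $h_\mu$ with $(\alpha/\mu)$-Lipschitz gradient such that $h_\mu\le h\le h_\mu+\beta\mu$.

iii) $g:\mathbb R^d\to(-\infty,\infty]$ is proper, lower semicontinuous and convex, and $\operatorname{prox}_{tg}$ can be evaluated for every $t>0$.

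iv) $X^*\neq\varnothing$.

**Assumption II.** $\omega$ is $\sigma$-strongly convex with $L_\omega$-Lipschitz gradient.

**Definition 2.1.** [6] The convex function $g$ is *partly smooth* at $\bar x$ relative to a set $\mathcal M\ni\bar x$ if $\partial g(\bar x)\ne\varnothing$ and the following hold.

a) Near $\bar x$, the set $\mathcal M$ is a $C^2$ manifold and $g|_{\mathcal M}$ is finite and $C^2$.

b) The affine hull of $\partial g(\bar x)$ is a translate of the normal space of $\mathcal M$ at $\bar x$.

c) If $y_n\to\bar x$ in $\mathcal M$, then every element of $\partial g(\bar x)$ is a limit of elements of $\partial g(y_n)$.

Polyhedral functions, group norms, the nuclear norm and the indicator function of the positive semidefinite cone are partly smooth at every point of their domains [6] [8] [23]. The manifolds fix the face, the active groups and the rank, respectively.

**Assumption III.** $g$ is partly smooth at $x^*$ relative to $\mathcal M$.

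**Assumption IV.** There are $q>1$ and $\Gamma>0$ such that $\operatorname{dist}(x,X^*)^q\le\Gamma(H(x)-H^*)$ for all $x$ near $x^*$.

Assumption IV holds whenever $H$ is semialgebraic [24]. Our algorithms do not use $\mathcal M$, $q$ or $\Gamma$. We call $x^*$ *nondegenerate* if

$$0\in\nabla f(x^*)+\partial h(x^*)+\operatorname{ri}\partial g(x^*). \tag{2.1}$$

**Example 2.1.** Let $f(x)=\frac12\|x-a\|^2$, $h(x)=\|x\|$, $g(x)=\|x\|_1$ and $S=[-1,1]^d$. Then $x^*=0$ exactly when $a\in S+B(0,1)$, and (2.1) holds in the interior of this set. The minimizer of $f+h_\mu+g$ is zero exactly when $a\in S+\nabla h_\mu(0)$.

The volume of $S+B(0,1)$ is at least $d+1$ times that of $S$. Hence, whatever the smoothing and however small $\mu$, the zero solution survives for at most a fraction $1/(d+1)$ of these data. In particular, the equality of the two solution sets for small $\mu$, asserted in [4, Remark 2.1], does not hold in general.

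**Example 2.2.** Let $d=1$, $h=0$, $f(x)=\frac12(x-1)^2$, $g(x)=|x|$ and $\omega(x)=\frac12(x-1)^2$. Then $x^*=0$. For $x>0$, a proximal gradient step of length $\lambda<1$ gives $(1-\lambda)x>0$, and a gradient step on $\omega$ of length at most one also gives a positive number. So BiG-SAM with these stepsizes, started at $x^0>0$, never produces a zero.

Now we turn to the lemmas. For $x\in\mathbb R^d$ and $t>0$, define

$$P(z):=\operatorname{prox}_{tg}(x+tz),\qquad Q(z):=z+\frac{x-P(z)}{t}. \tag{2.2}$$

One proximal call gives both points, and $Q(z)\in\partial g(P(z))$.

**Lemma 2.1.** If $c\in\partial g(y)$, then for all $z$,

$$\|P(z)-y\|\le\|x-y\|+t\|z-c\|,\qquad \|Q(z)-c\|\le\frac{\|x-y\|}{t}+\|z-c\|. \tag{2.3}$$

*Proof.* We have $y=\operatorname{prox}_{tg}(y+tc)$, and both $\operatorname{prox}_{tg}$ and $I-\operatorname{prox}_{tg}$ are nonexpansive. □

**Lemma 2.2.** Let $C=\partial g(\bar x)\neq\varnothing$, and let $P_n,Q_n$ be the maps (2.2) for $(x_n,t_n)$. If $t_n\to0$, $\|x_n-\bar x\|/t_n\to0$ and $z_n\to z$, then $Q_n(z_n)\to\operatorname{proj}_C(z)$.

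*Proof.* By (2.3), the points $v_n=Q_n(z_n)$ are bounded and $P_n(z_n)\to\bar x$. Since the graph of $\partial g$ is closed, every cluster point $v$ of $\{v_n\}$ lies in $C$. For $c\in C$, monotonicity gives

$$0\le\frac1{t_n}\langle v_n-c,\;P_n(z_n)-\bar x\rangle=\Big\langle v_n-c,\;z_n-v_n+\frac{x_n-\bar x}{t_n}\Big\rangle .$$

Thus $\langle v-c,z-v\rangle\ge0$ for all $c\in C$, which means that $v=\operatorname{proj}_C(z)$. □

Suppose that $g$ is partly smooth at $\bar x$. For $y\in\mathcal M$ near $\bar x$, let $\Pi_y$ be the orthogonal projector onto the tangent space and $\gamma(y)$ the Riemannian gradient of $g|_{\mathcal M}$. Put

$$A(y):=\{v:\Pi_yv=\gamma(y)\}.$$

This is a translate of the normal space at $y$. If $v\in\partial g(y)$, then $y$ minimizes $g-\langle v,\cdot\rangle$ on $\mathcal M$. Hence $\partial g(y)\subset A(y)$. For $u\in\partial g(\bar x)$ we write

$$D_u(x):=g(x)-g(\bar x)-\langle u,x-\bar x\rangle\ge0 .$$

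**Lemma 2.3.** Let $g$ be partly smooth at $\bar x$ relative to $\mathcal M$, and let $\bar u\in\operatorname{ri}\partial g(\bar x)$. There are $\rho,\kappa>0$ with the following properties.

i) Let $y,y'\in\mathcal M\cap B(\bar x,\rho)$ and $v\in B(\bar u,\rho)$. If $v\in A(y)$, then $v\in\partial g(y)$. If $v\in A(y')$, then $\operatorname{dist}(v,A(y))\le\kappa\|y-y'\|$.

ii) If $t<1/2$ and $\|x-\bar x\|/t+\|u-\bar u\|\le\rho$, then $P(u)\in\mathcal M$.

iii) For all $x$ in a neighborhood of $\bar x$ and all $u\in\partial g(\bar x)\cap B(\bar u,\rho/4)$, we have $D_u(x)\ge\frac\rho4\operatorname{dist}(x,\mathcal M)$.

*Proof.* We take $\rho$ so small that $\mathcal M\cap B(\bar x,\rho)$ is compact and Definition 2.1 a) holds on a neighborhood of it.

i) Suppose that the first claim fails for every $\rho$. Then there are $y_n\to\bar x$ in $\mathcal M$ and $v_n\to\bar u$ with $v_n\in A(y_n)\setminus\partial g(y_n)$. By c), $\partial g(y_n)$ is nonempty for large $n$. Projecting $v_n$ onto this set gives a unit normal vector $\nu_n$ of $\mathcal M$ at $y_n$ with $\langle\nu_n,v-v_n\rangle\le0$ for all $v\in\partial g(y_n)$.

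A cluster point $\nu$ of $\{\nu_n\}$ is a unit normal vector at $\bar x$. By c), $\langle\nu,v-\bar u\rangle\le0$ for all $v\in\partial g(\bar x)$. But b) gives $\bar u+s\nu\in\partial g(\bar x)$ for small $s>0$, a contradiction.

For the second claim, $v\in A(y')$ gives

$$\operatorname{dist}(v,A(y))=\|(\Pi_y-\Pi_{y'})v+\gamma(y')-\gamma(y)\|,$$

and $\Pi$ and $\gamma$ are Lipschitz continuous near $\bar x$.

ii) Put $z=x+tu$ and $z'=z-t\bar u$, so that $\|z'-\bar x\|\le t\rho$. Let $p$ minimize $g+\frac1{2t}\|\cdot-z\|^2$ over $\mathcal M\cap B(\bar x,\rho)$. Up to a constant, this function equals $D_{\bar u}+\frac1{2t}\|\cdot-z'\|^2$. Comparing $p$ with $\bar x$ gives $\|p-z'\|\le\|\bar x-z'\|\le t\rho$.

It follows that $\|p-\bar x\|\le 2t\rho<\rho$. So $p$ is a local minimizer on $\mathcal M$, and $v=(z-p)/t$ belongs to $A(p)$. Also $\|v-\bar u\|=\|z'-p\|/t\le\rho$. By i), $v\in\partial g(p)$, that is, $p=P(u)$.

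iii) We may assume $x\notin\mathcal M$. Let $y$ be a nearest point of $\mathcal M$ to $x$, so that $x-y$ is normal at $y$. Let $\hat u$ be the projection of $u$ onto $A(y)$. Then $\hat u-u$ is tangent at $y$, and $\|\hat u-u\|\le\kappa\|y-\bar x\|\le\rho/2$ for $x$ near $\bar x$. By i), $\hat u+\frac\rho4\frac{x-y}{\|x-y\|}\in\partial g(y)$. Therefore

$$g(x)\ge g(y)+\langle u,x-y\rangle+\tfrac\rho4\|x-y\| .$$

Adding $g(y)\ge g(\bar x)+\langle u,y-\bar x\rangle$ proves the claim. □

**Remark 2.1.** Suppose that Assumption III and (2.1) hold, and let $\bar u\in\operatorname{ri}\partial g(x^*)$ satisfy $-\bar u\in\nabla f(x^*)+\partial h(x^*)$. Convexity of $f+h$ and Lemma 2.3 iii) give

$$H(x)-H^*\ge D_{\bar u}(x)\ge\tfrac\rho4\operatorname{dist}(x,\mathcal M)\quad\text{near }x^*. \tag{2.4}$$

So nondegeneracy forces $X^*\subset\mathcal M$ near $x^*$. It therefore fails whenever the outer function selects a solution with more structure than its neighbors in $X^*$, such as an endpoint of a segment of lasso solutions.

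## 3. Identification from the Proximal Mapping

In this section, only the function $g$ is involved. The point $\bar x$ need not solve any optimization problem.

### 3.1. The General Framework

By Lemma 2.3 ii), one proximal call lands on $\mathcal M$ once we have a vector close to a point of $\operatorname{ri}\partial g(\bar x)$. The following procedure constructs such a vector from the approximate projections $Q$. It uses no threshold, which matters because the accuracy of these projections is unknown.

**Proximal Identification Procedure** $\operatorname{PIP}(x,t,K)$

**Input:** $x\in\mathbb R^d$, $t>0$ and an integer $K\ge0$. The maps $P,Q$ are given by (2.2).

**Initialization:** $c=Q(0)$.

**Exploration Step** ($k=1,\dots,d$): Take any $d-k+1$ orthonormal vectors that are orthogonal to $w_1,\dots,w_{k-1}$. Among them, let $e_k$ maximize $\|Q(c+e)-Q(c-e)\|$. Set

$$c_k^\pm=Q(c\pm e_k),\qquad w_k=c_k^+-c_k^-. \tag{3.1}$$

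**Averaging Step:**

$$u_0=\frac1{2d}\sum_{k=1}^d(c_k^++c_k^-). \tag{3.2}$$

**Refinement Step** ($j=0,\dots,K$):

$$p_j=P(u_j),\qquad u_{j+1}=Q(u_j). \tag{3.3}$$

**Output:** $(p,v)=(p_K,u_{K+1})$.

The procedure makes $d^2+d+K+2$ proximal calls.

### 3.2. Finding a Relative Interior Subgradient

**Proposition 3.1.** Let $C=\partial g(\bar x)\ne\varnothing$, $t_n\to0$ and $\|x_n-\bar x\|/t_n\to0$. Run the procedure with $(x_n,t_n)$. Then every subsequence has a further subsequence along which $u_0$ converges to a point of $\operatorname{ri}C$.

*Proof.* Pass to a subsequence along which all the unit vectors used in the exploration converge, and the position of each $e_k$ in its list is constant. We denote limits by bars. By Lemma 2.2,

$$\bar c=\operatorname{proj}_C(0),\qquad \bar c_k^\pm=\operatorname{proj}_C(\bar c\pm\bar e_k),\qquad \bar w_k=W(\bar e_k),$$

where $W(e):=\operatorname{proj}_C(\bar c+e)-\operatorname{proj}_C(\bar c-e)$. Moreover, $\bar e_k$ maximizes $\|W\|$ over the limit of the $k$-th list.

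Let $V=\operatorname{span}(C-C)$ and $m=\dim V$. The map $W$ takes values in $V$ and satisfies

$$2\langle W(e),e\rangle\ge\|W(e)\|^2,\qquad W(e)=0\ \Longrightarrow\ e\perp V. \tag{3.4}$$

The inequality is the firm nonexpansiveness of the projection. For the implication, suppose that $\bar c+e$ and $\bar c-e$ have the same projection. The set of points with a given projection is convex, so this projection is that of the midpoint, namely $\bar c$. Thus both $e$ and $-e$ are normal to $C$ at $\bar c$, and $e\perp V$.

We show by induction that $\bar w_1,\dots,\bar w_k$ are linearly independent for $k\le m$. Suppose this is true for $k-1$. The limit of the $k$-th list is then an orthonormal basis of the orthogonal complement of $\bar w_1,\dots,\bar w_{k-1}$. This complement has dimension $d-k+1>d-m$, so some member $e$ of the basis is not orthogonal to $V$.

By (3.4), $W(e)\ne0$. Hence $\bar w_k\ne0$ by maximality, and $\langle\bar w_k,\bar e_k\rangle>0$. Since $\bar e_k$ is orthogonal to $\bar w_1,\dots,\bar w_{k-1}$, the vector $\bar w_k$ is not in their span. This completes the induction.

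Consequently, the points $\bar c_k^\pm\in C$ have the same affine hull as $C$. Their average lies in the relative interior of their convex hull, and therefore in $\operatorname{ri}C$. □

### 3.3. The Identification Theorem

**Theorem 3.1.** Let $g$ be proper, lower semicontinuous and convex, with $\partial g(\bar x)\neq\varnothing$. Suppose that

$$t_n\to0,\qquad (K_n+1)\frac{\|x_n-\bar x\|}{t_n}\to0, \tag{3.5}$$

and let $(p^n,v^n)=\operatorname{PIP}(x_n,t_n,K_n)$.

i) We have $p^n\to\bar x$ and $v^n\in\partial g(p^n)$. The sequence $\{v^n\}$ is bounded, and all its cluster points lie in $\operatorname{ri}\partial g(\bar x)$.

ii) If $g$ is partly smooth at $\bar x$ relative to $\mathcal M$, then $p^n\in\mathcal M$ for all large $n$.

iii) In the situation of ii), for all large $n$ and every $y\in\mathcal M$ with $\|x_n-y\|\le\|x_n-\bar x\|$,

$$\|p^n-y\|\le\frac{\|x_n-y\|}{1-\sqrt{t_n}}+t_n^{\,1+K_n/2}. \tag{3.6}$$

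*Proof.* It suffices to show that every subsequence has a further subsequence along which the claims hold. By Proposition 3.1, we may assume that $u_0\to\bar u\in\operatorname{ri}\partial g(\bar x)$. We drop the index $n$ and put

$$r=\|x-\bar x\|,\qquad \eta=\|u_0-\bar u\|+(K+1)\frac rt\to0 .$$

Apply (2.3) with $y=\bar x$ and $c=\bar u$. It gives $\|u_j-\bar u\|\le\|u_0-\bar u\|+jr/t$. Hence, for $0\le j\le K$,

$$\frac rt+\|u_j-\bar u\|\le\eta,\qquad \|u_{j+1}-\bar u\|\le\eta,\qquad\|p_j-\bar x\|\le t\eta. \tag{3.7}$$

This proves i). For large $n$ we have $\eta\le\rho$ and $t<1/2$. Lemma 2.3 ii) then gives $p_j\in\mathcal M$ for every $j\le K$, which proves ii).

For iii), put $\delta=\|x-y\|$ and note that $\|y-\bar x\|\le2r$. Let $\hat u_j$ be the projection of $u_j$ onto $A(y)$. Since $\bar u\in A(\bar x)$, Lemma 2.3 i) and (3.7) give

$$\|u_j-\hat u_j\|\le\eta+2\kappa r,\qquad\|\hat u_j-\bar u\|\le2\eta+2\kappa r .$$

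For large $n$, it follows that $\hat u_j\in\partial g(y)$. Applying (2.3) with $c=\hat u_j$, we obtain

$$\|p_j-y\|\le\delta+t\operatorname{dist}(u_j,A(y)). \tag{3.8}$$

For $j=0$, the right-hand side is eventually at most $\delta+t$. For $j\ge1$, we have $u_j\in\partial g(p_{j-1})\subset A(p_{j-1})$. Therefore Lemma 2.3 i) and (3.8) give

$$\|p_j-y\|\le\delta+\kappa t\|p_{j-1}-y\|\le\delta+\sqrt t\,\|p_{j-1}-y\|$$

for large $n$. Iterating this inequality yields (3.6). □

Taking $y=\bar x$ in (3.6) shows that the procedure preserves the distance to $\bar x$, up to a factor $1+o(1)$ and a term that decays geometrically in $K_n$. Taking for $y$ a nearest point of $\mathcal M$ gives, for large $n$,

$$\|p^n-x_n\|\le3\operatorname{dist}(x_n,\mathcal M)+t_n^{\,1+K_n/2}. \tag{3.9}$$

**Remark 3.1.** Randomization reduces the number of calls to $2d+K+2$. Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_d$ once. Let $e_k$ be the normalized component of $\xi_k$ orthogonal to $w_1,\dots,w_{k-1}$, or any unit vector if this component vanishes.

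By induction on $k\le m$, the limits $\bar w_1,\dots,\bar w_{k-1}$ exist, are linearly independent and depend only on $\xi_1,\dots,\xi_{k-1}$. So, almost surely, $e_k$ converges to a vector that is not orthogonal to $V$. The rest of the proof is unchanged, and Theorem 3.1 holds with probability one.

**Remark 3.2.** A deterministic procedure that works uniformly over the functions $\max\{0,\langle w,\cdot-\bar x\rangle\}$, $\|w\|=1$, needs at least $d$ calls. Suppose that on $g=0$ it makes at most $d-1$ calls, at points $z_i$, and returns $p$. Choose a unit vector $w$ orthogonal to all $z_i-x$, with $\langle w,p-x\rangle\le0$. Put $\bar x=x+sw$, where $s>0$ is arbitrarily small. The corresponding function gives the same answers as $g=0$, but $p$ is not on its manifold $\{y:\langle w,y-\bar x\rangle=0\}$.

## 4. Identification for Smoothed Bi-Level Optimization Problems

In this section, we use S-FISTA to produce points that satisfy (3.5) with $\bar x=x^*$.

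### 4.1. The Algorithm and Its Convergence Rate

Fix a starting point $x^0$. Let $\varphi$ be convex with $L_\varphi$-Lipschitz gradient, and put

$$\mu=1/N,\qquad F=f+h_\mu+\varphi,\qquad L=L_f+\alpha N+L_\varphi .$$

We denote by $\operatorname{SF}_N(\varphi,g)$ the point $x^N$ generated from $y^1=x^0$ and $\tau_1=1$ by

$$x^k=\operatorname{prox}_{g/L}\Big(y^k-\frac{\nabla F(y^k)}L\Big),\qquad \tau_{k+1}=\frac{1+\sqrt{1+4\tau_k^2}}2,\qquad y^{k+1}=x^k+\frac{\tau_k-1}{\tau_{k+1}}(x^k-x^{k-1}).$$

**Lemma 4.1.** [2] [3] Under Assumption I, for every $z\in\operatorname{dom}g$, the point $x=\operatorname{SF}_N(\varphi,g)$ satisfies

$$H(x)+\varphi(x)-H(z)-\varphi(z)\le\frac{\beta+2(L_f+\alpha+L_\varphi)\|x^0-z\|^2}{N}. \tag{4.1}$$

*Proof.* We recall the argument, since $z$ need not be a minimizer. Let $\Phi=F+g$. The proximal gradient inequality [3, Lemma 2.3] states that, for every $z'$,

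$$\Phi(x^k)\le\Phi(z')+\tfrac L2\big(\|y^k-z'\|^2-\|x^k-z'\|^2\big).$$

Take $z'=(1-1/\tau_k)x^{k-1}+z/\tau_k$, and use convexity and $\tau_k^2-\tau_k=\tau_{k-1}^2$. It follows that

$$\tau_k^2\big(\Phi(x^k)-\Phi(z)\big)+\tfrac L2\|\tau_kx^k-(\tau_k-1)x^{k-1}-z\|^2$$

is nonincreasing in $k$, and is at most $\frac L2\|x^0-z\|^2$ for $k=1$. Since $\tau_N\ge(N+1)/2$, we get $\Phi(x^N)-\Phi(z)\le2L\|x^0-z\|^2/(N+1)^2$. Finally, use $h_\mu\le h\le h_\mu+\beta/N$. □

**Bi-Level S-FISTA with Identification**

**Input:** $N\ge3$ and $\theta_N\in(0,1]$. Set $t_N=1/\ln N$ and $K_N=\lceil\ln N\rceil$.

**General Step:**

$$x_N=\operatorname{SF}_N(\theta_N\omega,g),\qquad (p^N,v^N)=\operatorname{PIP}(x_N,t_N,K_N). \tag{4.2}$$

**Second Pass** (only when $g$ is polyhedral):

$$\tilde x_N=\operatorname{SF}_N\big(\theta_N\omega,\;2g-\langle v^N,\cdot\rangle\big),\qquad(\tilde p^N,\tilde v^N)=\operatorname{PIP}(\tilde x_N,t_N,K_N). \tag{4.3}$$

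PIP always uses the original $g$. The second pass needs no new oracle, because

$$\operatorname{prox}_{\lambda(2g-\langle v,\cdot\rangle)}(z)=\operatorname{prox}_{2\lambda g}(z+\lambda v).$$

Each pass adds $\mathcal O(d^2+\ln N)$ proximal calls to $N$ steps of S-FISTA. An ongoing method is obtained by taking $N=4,8,16,\dots$.

We assume that, for some $b\in(0,1)$ and all large $N$,

$$N^{-1}\ln^6N\le\theta_N\le N^{-b}, \tag{4.4}$$

and we put $\varepsilon_N:=1/N+\theta_N^{q/(q-1)}$. Then $\varepsilon_N/\theta_N=\mathcal O(\ln^{-6}N)$. Constants in the $\mathcal O$ notation may depend on the problem and on $x^0$.

**Lemma 4.2.** Let Assumptions I, II and IV and condition (4.4) hold. Suppose that points $x_N$ and numbers $D_N\ge0$ satisfy

$$H(x_N)-H^*+D_N+\theta_N\big(\omega(x_N)-\omega(x^*)\big)\le C_0/N \tag{4.5}$$

for some constant $C_0$ and all large $N$. Then

$$H(x_N)-H^*+D_N=\mathcal O(\varepsilon_N),\qquad\|x_N-x^*\|^2=\mathcal O(\varepsilon_N/\theta_N).$$

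*Proof.* Write $\Delta=H(x_N)-H^*$, $r=\|x_N-x^*\|$ and $G=\|\nabla\omega(x^*)\|$. Optimality of $x^*$ gives $\langle\nabla\omega(x^*),\operatorname{proj}_{X^*}(x_N)-x^*\rangle\ge0$. Together with strong convexity and (4.5), this implies

$$\Delta+D_N+\tfrac12\sigma\theta_Nr^2\le C_0/N+\theta_NG\operatorname{dist}(x_N,X^*). \tag{4.6}$$

Since $\operatorname{dist}(x_N,X^*)\le r$ and $N\theta_N\to\infty$, the numbers $r$ are bounded. Then (4.6) gives $\Delta\to0$. By lower semicontinuity, $\operatorname{dist}(x_N,X^*)\to0$, and (4.6) now gives $r\to0$.

Hence Assumption IV applies for large $N$. By Young's inequality,

$$\theta_NG\operatorname{dist}(x_N,X^*)\le\theta_NG(\Gamma\Delta)^{1/q}\le\tfrac12\Delta+C_1\theta_N^{q/(q-1)}$$

for a constant $C_1$. Substituting this into (4.6) proves both bounds. □

**Theorem 4.1.** Let Assumptions I–IV and condition (4.4) hold.

i) For all large $N$ we have $p^N\in\mathcal M$. Moreover,

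$$\|p^N-x^*\|+|\omega(p^N)-\omega(x^*)|+H(p^N)-H^*=\mathcal O\big(\sqrt{\varepsilon_N/\theta_N}\big),$$

and this bound tends to zero.

ii) If $x^*$ is nondegenerate, then $H(p^N)-H^*=\mathcal O(\varepsilon_N)$.

iii) If $g$ is polyhedral, then $\tilde p^N$ satisfies i) and $H(\tilde p^N)-H^*=\mathcal O(\varepsilon_N)$, whether or not $x^*$ is nondegenerate.

In particular, the choice $\theta_N=\min\{1,N^{-1}\ln^6N\}$ gives the inner rate $\mathcal O(1/N)$ in ii) and iii), for every $q$.

*Proof.* By Lemma 4.1, (4.5) holds with $D_N=0$ and

$$C_0=\beta+2(L_f+\alpha+L_\omega)\|x^0-x^*\|^2 .$$

Lemma 4.2 gives $\|x_N-x^*\|=\mathcal O(\ln^{-3}N)$. Thus (3.5) holds, and Theorem 3.1 shows that $p^N\in\mathcal M$ for large $N$. The remainder in (3.6) satisfies

$$t_N^{1+K_N/2}\le N^{-(\ln\ln N)/2}=o(1/N).$$

So (3.6) with $y=x^*$ gives the bound on $\|p^N-x^*\|$. The bound for $\omega$ follows because $\omega$ is locally Lipschitz.

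The function $f+h$ is also locally Lipschitz, and $v^N\in\partial g(p^N)$ is bounded. Hence there is a constant $C_2$ such that, for large $N$,

$$H(p^N)\le H(y)+C_2\|p^N-y\|\quad\text{for all }y\text{ near }x^*. \tag{4.7}$$

Taking $y=x^*$ completes the proof of i). Taking $y=x_N$ and using (3.9), we obtain

$$H(p^N)-H^*\le H(x_N)-H^*+3C_2\operatorname{dist}(x_N,\mathcal M)+o(1/N). \tag{4.8}$$

In case ii), inequality (2.4) and Lemma 4.2 give $\operatorname{dist}(x_N,\mathcal M)=\mathcal O(\varepsilon_N)$. Then (4.8) proves the claim.

In case iii), polyhedrality implies $\partial g(p)\subset\partial g(x^*)$ for all $p$ near $x^*$. So $v^N\in\partial g(x^*)$ for large $N$. Up to a constant, the inner objective of the second pass is then $H+D_{v^N}$, where $D_{v^N}\ge0$ and $D_{v^N}(x^*)=0$.

By Lemma 4.1, $\tilde x_N$ satisfies (4.5) with the same $C_0$ and with $D_N=D_{v^N}(\tilde x_N)$. Therefore Lemma 4.2, the proof of i) and inequality (4.8) all apply to $\tilde x_N$ and $\tilde p^N$. In addition, $D_N=\mathcal O(\varepsilon_N)$.

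It remains to show that $\operatorname{dist}(\tilde x_N,\mathcal M)=\mathcal O(\varepsilon_N)$. Otherwise the ratio $\operatorname{dist}(\tilde x_N,\mathcal M)/\varepsilon_N$ tends to infinity along a subsequence. By Theorem 3.1 i), we may assume that $v^N\to\bar u\in\operatorname{ri}\partial g(x^*)$ along it. Lemma 2.3 iii) then gives $\operatorname{dist}(\tilde x_N,\mathcal M)\le4D_N/\rho$ for large $N$, a contradiction. □

**Remark 4.1.** For identification alone, Assumption IV can be replaced by any known modulus, however slow. Suppose that $\operatorname{dist}(x,X^*)\le\Gamma\phi(H(x)-H^*)$ near $x^*$, where $\phi\ge0$ is nondecreasing and $\phi(0^+)=0$. Take $\theta_N=N^{-1/2}$.

Inequality (4.6) gives $x_N\to x^*$ and $H(x_N)-H^*\le N^{-1/4}$ for large $N$. It then gives $\|x_N-x^*\|^2=\mathcal O(s_N)$, where $s_N=N^{-1/2}+\phi(N^{-1/4})$. So (3.5) holds with $t_N=s_N^{1/4}$ and $K_N=0$.

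### 4.2. Inner Problems with a Unique Solution

When $X^*$ is a single point, the scale $t$ can be computed, and no error bound is needed. We bracket each coordinate of $x^*$ by tilting the objective in both directions. Let $\ell_i(x)$ denote the $i$-th coordinate of $x$, and define

$$y^{i,\pm}=\operatorname{SF}_N(\pm N^{-1/2}\ell_i,\,g),\qquad x_N^\pm=\big(\ell_i(y^{i,\pm})\big)_{i=1}^d,\qquad s_N=\|x_N^+-x_N^-\|+N^{-1/2}.$$

This takes $2d$ runs of S-FISTA.

**Theorem 4.2.** Let Assumptions I and III hold, with $X^*=\{x^*\}$. Let $(p^N,v^N)=\operatorname{PIP}(x_N^+,\sqrt{s_N},0)$. Then $p^N\to x^*$, $H(p^N)\to H^*$, and $p^N\in\mathcal M$ for all large $N$.

*Proof.* By Lemma 4.1, there is a constant $C_0$ such that

$$H(y^{i,\pm})-H^*\pm N^{-1/2}\ell_i(y^{i,\pm}-x^*)\le C_0/N. \tag{4.9}$$

Since $H\ge H^*$, this gives

$$\ell_i(x_N^+)-C_0N^{-1/2}\le\ell_i(x^*)\le\ell_i(x_N^-)+C_0N^{-1/2}.$$

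Consequently,

$$\|x_N^+-x^*\|\le(1+C_0\sqrt d)\,s_N. \tag{4.10}$$

Next, fix $\delta>0$. By uniqueness and lower semicontinuity, $H-H^*$ has a positive lower bound on the sphere of radius $\delta$ around $x^*$. By convexity, there is $c_\delta>0$ such that $H(y)-H^*\ge c_\delta\|y-x^*\|$ whenever $\|y-x^*\|\ge\delta$.

If $\|y^{i,\pm}-x^*\|\ge\delta$, then (4.9) gives $(c_\delta-N^{-1/2})\|y^{i,\pm}-x^*\|\le C_0/N$. This is impossible for large $N$. Thus all the points $y^{i,\pm}$ converge to $x^*$, and $s_N\to0$.

By (4.10), condition (3.5) holds with $t_N=\sqrt{s_N}$ and $K_N=0$. Theorem 3.1 gives the convergence and the identification. The values converge because $H|_{\mathcal M}$ is continuous at $x^*$. □

### 4.3. The Two Cases Cannot Be Combined

Theorems 4.1 and 4.2 use different algorithms. We now show that this is unavoidable. By a *method* we mean a deterministic or randomized rule that produces outputs $p^1,p^2,\dots$. It may know $f$, $g$ and $\omega$ completely. It computes each output after finitely many queries $(x,\mu)\mapsto(h_\mu(x),\nabla h_\mu(x))$ with $\mu>0$.

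**Theorem 4.3.** Let $d=1$, $f=0$, $g(x)=|x|$, $\omega(x)=\frac12(x-2)^2$ and $\alpha=\beta=1$. Consider all instances satisfying Assumption I in which $h$ is polyhedral or $X^*$ is a single point. No method has the property that, on each such instance, almost surely and for all large $n$,

$$p^n=0\iff x^*=0 .$$

*Proof.* To a finite or infinite list $1=\lambda_0>\lambda_1>\cdots>0$ with $\lambda_{j+1}\le\lambda_j/2$, we associate

$$\psi(x)=\sup_j\lambda_j(x-2^{-j})_+,\qquad h(x)=\psi(x)-x .$$

Let $\psi^{[\mu]}$ be the maximum of the term $j=0$ and the terms with $\lambda_j>\mu/2$. Each omitted term is at most $\lambda_jx_+\le(x-1)_++\lambda_j$. Hence

$$\psi^{[\mu]}\le\psi\le\psi^{[\mu]}+\mu/2 .$$

Let $h_\mu$ be the Moreau envelope of $\psi^{[\mu]}$ with parameter $\mu$, minus $x$. Since $\psi^{[\mu]}$ is convex and $1$-Lipschitz, its envelope is $(1/\mu)$-smooth and lies between $\psi^{[\mu]}-\mu/2$ and $\psi^{[\mu]}$. So Assumption I holds with $\alpha=\beta=1$.

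Here $H(x)=|x|-x+\psi(x)$. For a finite list ending at $\lambda_k$, the function $h$ is polyhedral, $X^*=[0,2^{-k}]$ and $x^*=2^{-k}$. For an infinite list, $X^*=\{0\}$ and $x^*=0$.

Suppose that a method with the stated property exists. We build an infinite list inductively. Given $\lambda_0,\dots,\lambda_k$, run the method on this finite list, for which $x^*\ne0$. We can choose $n_k$, larger than all earlier choices, and then $\lambda_{k+1}\le\lambda_k/2$, such that the following event has probability at least $1-2^{-k}$: the output $p^{n_k}$ is nonzero, and every query made up to that output has $\mu\ge2\lambda_{k+1}$.

For $\mu\ge2\lambda_{k+1}$, the infinite list and the finite list $\lambda_0,\dots,\lambda_k$ have the same function $h_\mu$. So the event has the same probability on the infinite list. By the Borel–Cantelli lemma, on the infinite list we almost surely have $p^{n_k}\ne0$ for all large $k$. But $x^*=0$ for this instance, a contradiction. □

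## 5. Conclusion

In this paper, we showed that the active manifold of a partly smooth convex function can be reached exactly from its proximal mapping alone, without nondegeneracy, given sufficiently accurate approximations of the target point. This gives smoothing methods the structural guarantee that partial smoothing does not provide by itself. The manifold of the solution is identified in finite time if the inner solution is unique, or if the outer function is smooth and strongly convex and the inner function has a Hölderian error bound. In the smoothing model, no single method covers both cases.

Our results assume exact proximal evaluations, concern the structure of $g$ rather than that of $h$, and give no explicit bound on the identification time. For a non-polyhedral $g$ at a degenerate solution, we proved only the inner rate in Theorem 4.1 i). Whether a dimension-free first-order scheme can attain $\mathcal O(1/N)$ on the manifold in that case is left open.
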